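# Tight Regret Exponents for Noisy Optimization of Gaussian Processes No Rougher Than a Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy optimization of a Brownian motion has cumulative regret of order $\sqrt T$ up to logarithmic factors, as for smooth Gaussian priors. We determine how much of this result extends to Gaussian priors whose increments are at most as large as Brownian increments. One such prior forces expected regret $T^{3/4-o(1)}$. Another forces regret $T^{9/17-o(1)}$ on almost every sample path and at every large dyadic horizon, and we prove that $9/17$ is the largest exponent with this property. The optimal regret of the second prior oscillates between $T^{9/17}$ and $T^{3/5}$. Oscillation is unavoidable: no Hölder-continuous Gaussian prior has optimal pathwise regret $T^{\gamma+o(1)}$ with $\gamma>1/2$. We obtain the sharp exponents for every Hölder index, for both cumulative and simple regret. The upper bound rests on an exchangeability property of Gaussian posteriors, and the lower bound on a nested sequence of identification problems.

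## I. Introduction

In Bayesian optimization, a function $f$ is drawn from a known Gaussian prior and observed with noise at adaptively chosen points $x_1,\dots,x_T$. A further point $x^{(T)}$ is then returned. Writing $\Delta(x)=\max f-f(x)$ for the *gap* of $x$, the *simple regret* and *cumulative regret* are
$$r_T=\Delta(x^{(T)}),\qquad R_T=\sum_{t=1}^T\Delta(x_t).$$

For a Brownian motion (BM), Wang, Tan and Scarlett [1] showed that the best expected values of these quantities are $T^{-1/2}$ and $T^{1/2}$, up to logarithmic factors. The cumulative rate agrees with the rate for smooth priors [2]. They took this agreement as evidence that Hölder-type continuity may help an optimizer as much as smoothness does, and asked about other non-smooth processes.

We determine exactly what Hölder continuity of a Gaussian prior guarantees. It does not give $\sqrt T$ regret. It does, however, make $\sqrt T$ the largest power law that the optimal regret can follow on typical paths.

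### A. Related Work

Grill *et al.* [3] studied BM without noise. For smooth priors with noise, the one-dimensional results of Scarlett [2] were followed by near-$\sqrt T$ bounds in higher dimensions. These hold with high probability in Iwazaki [4] and in expectation in Zheng [5], for squared exponential and sufficiently smooth Matérn kernels. The lower bounds for a fixed prior in this line of work are of order at most $\sqrt T$.

Larger lower bounds are known when the hard instance may depend on the horizon. Ma and Scarlett [6] give a general result of this kind for functions of bounded RKHS norm. Grünewälder *et al.* [7] give one for noiseless optimization under Hölder Gaussian priors, using independent Gaussian bumps. We use the same building block.

For deterministic Hölder and Lipschitz functions, Kleinberg [8] and Kleinberg *et al.* [9] nest bumps at widely separated scales to obtain instances that are hard at infinitely many horizons. We borrow this nesting. Our question is how hard one Gaussian prior can be at *all* horizons, and to our knowledge it has not been considered before.

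### B. Contributions

We consider priors with $\mathbb E(f(x)-f(y))^2\le|x-y|^{2H}$. For $H=1/2$ the results are as follows, up to factors $T^{o(1)}$. A *sustained* rate is one that no algorithm can beat, on almost every path and at all large dyadic horizons.

| Criterion | BM | Hardest prior |
|---|---|---|
| Expected cumulative regret | $T^{1/2}$ | $T^{3/4}$ |
| Expected simple regret | $T^{-1/2}$ | $T^{-1/4}$ |
| Sustained cumulative regret | $T^{1/2}$ | $T^{9/17}$ |
| Sustained simple regret | $T^{-1/2}$ | $T^{-1/2}$ |

For general $H\in(0,1)$, we prove the following.

1. The largest sustained exponent of cumulative regret is exactly $\frac{(1+H)^2}{(1+H)^2+4H}$, which always exceeds $1/2$.
2. The slowest sustained rate of simple regret is $T^{-1/2}$ for $H\ge1/2$, and $T^{-4H/(1+2H)^2}$ for $H<1/2$. Brownian regularity is therefore the exact threshold for this criterion.
3. Optimal pathwise regret above $\sqrt T$ must oscillate, and we find the smallest possible amount of oscillation.
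4. In expectation, a single prior attains the minimax exponent for Hölder functions at all horizons.

### C. Discussion of Existing Approaches

Bounds based on the information gain [10] ignore the concentration of queries near the maximizer, and they already give $T^{3/4}$ for BM. Bounds based on the near-optimality dimension [11] require a count of near-optimal points. In [1] and [3] this count comes from the Brownian meander, which has no counterpart for a general covariance. The count can also be misleading, because many strongly correlated points may be learned from a few queries.

We instead count the points that are near-optimal *and still uncertain* after random sampling. Gaussianity forces such points to be rare. Hence an expensive stage of the search shrinks the search region by a comparable factor, and Hölder continuity limits the total shrinkage.

### D. Paper Organization

Section II defines the exponents. Sections III and IV give the upper and lower bounds, and Section V concludes. Section VI contains the remaining proofs.

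## II. Problem Setup

Fix $H\in(0,1)$ and put $D=1/H$. Let $\mathcal G_H$ be the class of centered Gaussian priors on $[0,1]$ with continuous paths and
$$\mathbb E(f(x)-f(y))^2\le|x-y|^{2H}.\tag{1}$$
A query at $x_t$ returns $f(x_t)+z_t$, where the $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. Algorithms may be randomized, and they know the prior, $\sigma$ and $T$.

Rescaling $f$ amounts to changing $\sigma$, so a constant factor in (1) is immaterial. Our upper bounds also cover priors on $[0,1]^d$, with $D=d/H$, by composition with a $1/d$-Hölder space-filling curve.

To treat both criteria together, write $R_T^{(1)}=R_T$ and $R_T^{(2)}=Tr_T$. For $p\in\{1,2\}$, the *pathwise exponents* of an algorithm are
$$\underline\gamma_p=\liminf_{T\to\infty}\frac{\ln\mathbb E[R_T^{(p)}\mid f]}{\ln T},\qquad \overline\gamma_p=\limsup_{T\to\infty}\frac{\ln\mathbb E[R_T^{(p)}\mid f]}{\ln T}.$$
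Here $T$ ranges over the powers of two. This restriction prevents an algorithm from using the digits of $T$ to enumerate guesses of the maximizer.

A prior *has exponent* $\gamma$ for criterion $p$ if some algorithm has $\overline\gamma_p\le\gamma$ almost surely (a.s.) and every algorithm has $\underline\gamma_p\ge\gamma$ a.s.

The *cost* of a set of queries is the sum of their gaps if $p=1$, and their number if $p=2$. Reaching gap $\epsilon$ at cost $\epsilon^{-\theta}$ corresponds to the regret exponent
$$g_p(\theta)=1-\frac1{\theta+2-p}.$$
This function is increasing, and $g_p(p)=1/2$. Implied constants may depend on $H$, $\sigma$ and the fixed parameters of a construction.

## III. Upper Bounds

For $\alpha\in[p,\infty]$, define
$$\Psi_p(\alpha)=\max_{0\le u\le1}\ u\min\{\alpha,\ p+D(1-u)\}.\tag{2}$$

**Theorem 1.** *Fix a prior in $\mathcal G_H$, a criterion $p$, and $\alpha\in[p,\infty]$. If $\alpha<\infty$, assume that some algorithm has $\overline\gamma_p\le g_p(\alpha)$ a.s. Then some algorithm has*
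$$\underline\gamma_p\le g_p(\Psi_p(\alpha))\quad\text{a.s.}$$

The case $\alpha=\infty$ needs no assumption. We have $\Psi_p(\infty)=(D+p)^2/(4D)$ if $D>p$, and $\Psi_p(\infty)=p$ otherwise. This gives the exponents in Section I-B. For example, $D=2$ gives $g_1(9/8)=9/17$.

For $p\le\alpha\le(D+p)/2$, we have $\Psi_p(\alpha)=\alpha(D+p-\alpha)/D$. Theorem 2 will show that Theorem 1 is sharp whenever its bound exceeds $1/2$.

**Corollary 1.** *If a prior in $\mathcal G_H$ has exponent $\gamma$ for either criterion, then $\gamma\le1/2$. BM attains equality.*

*Proof.* The case $\alpha=\infty$ gives $\gamma<1$. If $\gamma>1/2$, then $\gamma=g_p(\alpha)$ for some $p<\alpha<\infty$. By (2), $\Psi_p(\alpha)<\alpha$, so Theorem 1 contradicts the definition of $\gamma$. The claim about BM is Lemma 8 below. ∎

### A. Description of the Algorithm

Let $B$ be a large integer. For $k\ge0$, let $h_k$ be the largest power of two not exceeding $B^{-D(k+3)}$, and let $G_k=\{0,h_k,\dots,1-h_k\}$. Write $\pi_k(x)$ for the largest point of $G_k$ not exceeding $x$. Let $x^*$ be the leftmost maximizer of $f$.

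To *measure* a point at stage $k$ is to query it $\lceil\sigma^2B^{2k+6}\rceil$ times and average the results. The error has standard deviation at most $B^{-k-3}$.

If $\alpha<\infty$, fix a finite $\beta>\alpha$. An *auxiliary call* at stage $k$ runs the algorithm assumed in Theorem 1 afresh. Its horizon is the smallest power of two that is at least $B^{(\beta+2-p)(k+3)}$. The call yields a point $\hat x_k$, which is a uniformly chosen query if $p=1$ and the returned point if $p=2$.

If $\alpha=\infty$, put $\beta=\infty$ and read $\beta k$ as $\infty$ for every $k\ge0$. No auxiliary calls then occur.

**Algorithm 1.** The input is a *plan* $(n_0,\dots,n_b)$ of nonnegative integers. Set $A_0=G_0$. For $k=0,\dots,b$:

1. Draw $X_1,X_2,\dots$ independently and uniformly from $A_k$. For $x\in A_k$, let $\lambda_k(x)$ be the least $n\ge0$ such that measuring $X_1,\dots,X_{B^n}$ would leave $f(x)$ with posterior standard deviation at most $B^{-k}$. Set $C_k=\{x\in A_k:\lambda_k(x)=n_k\}$.
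2. If $n_k+pk\le\beta k$, measure $X_1,\dots,X_{B^{n_k}}$. Otherwise, make an auxiliary call and measure $\hat x_k$.
3. Let $\mu_k$ and $s_k$ be the current posterior mean and standard deviation, and set $C_k'=\{x\in C_k:s_k(x)\le B^{-k}\}$. If $C_k'$ is empty, stop and return $0$.
4. Set
$$S_k=\Big\{x\in C_k':\mu_k(x)\ge\max_{C_k'}\mu_k-B^{1-k}\Big\},\qquad A_{k+1}=\{x\in G_{k+1}:\pi_k(x)\in S_k\}.$$

Finally, return the leftmost point of $A_{b+1}$.

Step 1 needs no queries, since Gaussian posterior variances depend only on the query locations. A plan is a guess of how hard it is to learn $f$ near $x^*$ at each stage. The final algorithm will run finitely many plans side by side.

### B. Auxiliary Lemmas

The first lemma is the main tool. Its leave-one-out argument is in the spirit of the sampling lemma of Gärtner and Welzl [12]. We write $\varphi$ and $Q$ for the standard normal density and tail, and use the standard bound
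$$\varphi(z)/Q(z)\le1+\max(z,0).\tag{3}$$

**Lemma 1.** *Let $(f(x))_{x\in A}$ be a finite Gaussian vector with any mean and covariance. For $1\le i\le N$, let $Y_i=f(X_i)+Z_i$, where $X_i$ is uniform on $A$ and $Z_i\sim\mathcal N(0,\tau^2)$ with $\tau>0$. Assume that $f$ and all $X_i,Z_i$ are independent. Let $s(x)$ be the posterior standard deviation of $f(x)$ given these data. If $\Lambda\ge1$, $\epsilon\ge0$ and $s_0\ge\Lambda(\epsilon+2\tau\Lambda)$, then the set*
$$U=\Big\{x\in A:\ s(x)>s_0,\ f(x)\ge\max_Af-\epsilon\Big\}$$
*satisfies*
$$\frac{\mathbb E|U|}{|A|}\le\frac{e^3}N+(2N+3)e^{-\Lambda^2/2}.$$

*Proof.* Generate one more pair $(X_0,Y_0)$ in the same way, so that the left side equals $\mathbb P[X_0\in U]$. Put $Y^*=\max_{1\le i\le N}Y_i$. Exchangeability gives $\mathbb P[Y_0>Y^*]\le1/N$.

Except with probability $2(N+1)e^{-\Lambda^2/2}$, all $|Z_i|$ are at most $\tau\Lambda$. In that case, $X_0\in U$ implies
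$$s(X_0)>s_0\quad\text{and}\quad Y_0\ge Y^*-s_0/\Lambda.\tag{4}$$

For $0\le h\le1/\Lambda$ and any $z$, we have
$$Q(z-h)\le e^3Q(z)+e^{-\Lambda^2/2}.\tag{5}$$
Indeed, the last term suffices if $z-h>\Lambda$. Otherwise, integrating (3) gives $\ln Q(z-h)-\ln Q(z)\le h(\Lambda+2)\le3$.

Given $X_0,\dots,X_N,Y_1,\dots,Y_N$, the variable $Y_0$ is Gaussian with standard deviation at least $s(X_0)$. By (5), event (4) therefore has probability at most $e^3\,\mathbb P[Y_0>Y^*]+e^{-\Lambda^2/2}$. ∎

Fix an integer $K$ and put $\bar n=\lceil D(K+3)\rceil+2$. Let $\mathcal P$ be the set of plans with $b\le K$ and entries at most $\bar n$. This finite set does not depend on $B$.

For the analysis, run all plans on the same $f$, using the same random numbers and noise variables at each stage. Each run computes posteriors from its own data only. Then $A_k$ and $\lambda_k$ depend on the plan only through $n_0,\dots,n_{k-1}$.

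**Definition 1.** Let $\mathcal M$ be the event that the following hold for every plan in $\mathcal P$ and every stage $k$ that it reaches.

- $\mathcal M_1$: $\max|f|\le\ln B$, and $|f(x)-f(\pi_k(x))|\le B^{-k-2}$ for all $x$.
- $\mathcal M_2$: $\lambda_k\le\bar n$ on $A_k$, and $U_k=\{x\in C_k:\Delta(x)\le B^{-k-1}\}$ satisfies $|U_k|\le B^{2-n_k}|A_k|$.
- $\mathcal M_3$: $|f-\mu_k|\le s_k\ln B$ on $G_k$.
- $\mathcal M_4$: if an auxiliary call is made, then it costs at most $B^{\beta(k+3)+1}$, and $\Delta(\hat x_k)\le B^{-k-2}$, and $s_k(\pi_k(x^*))\le B^{-k}$.

**Lemma 2.** *For fixed $K$ and $\beta$, we have $\mathbb P[\mathcal M]\to1$ as $B\to\infty$.*

The proof is in Section VI-A. We define the *correct plan* recursively by $n_k=\lambda_k(\pi_k(x^*))$.

**Lemma 3.** *For large $B$, on $\mathcal M$, the correct plan is well defined through stage $K$ and belongs to $\mathcal P$. Its run has the following properties.*

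*(a) We have $\pi_k(x^*)\in A_k$, and $\Delta\le B^{3-k}$ on $A_k$.*

*(b) The numbers $m_k=\log_B(|G_k|/|A_k|)$ are nondecreasing, and $0\le m_k\le D(k+3)+1$.*

*(c) For $k\le K-5$, stage $k$ costs at most $B^{\min\{m_{k+5}-m_k+pk,\ \beta k\}+c_0}$, where $c_0>0$ depends only on $\beta$.*

*Proof.* (a) The case $k=0$ follows from $\mathcal M_1$. Suppose that $\pi_k(x^*)\in A_k$. Then $n_k\le\bar n$ by $\mathcal M_2$. Also $\pi_k(x^*)\in C_k'$, either by the definition of $\lambda_k$ or by $\mathcal M_4$.

On $C_k'$ we have $|f-\mu_k|\le B^{-k}\ln B$, while $\Delta(\pi_k(x^*))\le B^{-k-2}$. Hence $\pi_k(x^*)\in S_k$, and $\Delta\le2B^{1-k}$ on $S_k$. It follows that $\pi_{k+1}(x^*)\in A_{k+1}$ and, by $\mathcal M_1$, that $\Delta\le3B^{1-k}\le B^{2-k}$ on $A_{k+1}$.

(b) This follows from $|A_{k+1}|/|G_{k+1}|=|S_k|/|G_k|$ and $1\le|A_k|\le|G_k|\le2B^{D(k+3)}$.

(c) If $x\in A_{k+5}$, then $\pi_k(x)\in C_k$. By (a) and $\mathcal M_1$, the gap of $\pi_k(x)$ is at most $2B^{-k-2}$. Thus $\pi_k(A_{k+5})\subseteq U_k$, and $\mathcal M_2$ gives
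$$n_k\le m_{k+5}-m_k+2.\tag{6}$$
By (a), the first option in Step 2 costs at most $B^{n_k+pk+10}$. By $\mathcal M_4$, the second costs at most $B^{\beta k+3\beta+11}$. Step 2 chooses according to the smaller of $n_k+pk$ and $\beta k$, so (6) proves the claim. ∎

The next lemma, proved in Section VI-B, is the source of the formula (2).

**Lemma 4.** *Let $\theta>\Psi_p(\beta)$ and $b_0\ge1$. There is an integer $b_1$ with the following property. For every nondecreasing sequence $(m_k)_{k=0}^{b_1+5}$ with $0\le m_k\le D(k+3)+1$, some integer $b\in[b_0,b_1]$ satisfies*
$$\min\{m_{k+5}-m_k+pk,\ \beta k\}<\theta b\qquad\text{for all }k\le b.$$

### C. Completion of the Proof of Theorem 1

Fix $\eta>0$. If $\alpha<\infty$, take $\beta$ close to $\alpha$. By continuity, we can choose $\theta>\Psi_p(\beta)\ge p$ with $g_p(\theta)<g_p(\Psi_p(\alpha))+\eta$. Put $c_1=c_0+1$, and choose $b_0\ge3$ so that
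$$1-\frac{b-3}{(\theta+2-p)b+c_1+2}\le g_p(\Psi_p(\alpha))+\eta\qquad\text{for all }b\ge b_0.\tag{7}$$
Take $b_1$ from Lemma 4 and set $K=b_1+5$. From now on, only $B$ grows.

Call a run of a plan $(n_0,\dots,n_b)$ *successful* if it costs at most $B^{\theta b+c_1}$ and returns a point of gap at most $B^{2-b}$. By Lemmas 3 and 4, on $\mathcal M$ some prefix of the correct plan with $b\in[b_0,b_1]$ is successful.

Call $f$ *good* if $\mathbb P[\mathcal M\mid f]\ge1/2$. By Lemma 2, $f$ is good with probability tending to one. For good $f$, we have $\max|f|\le\ln B$, and some plan, with last index $b(f)\in[b_0,b_1]$, succeeds with conditional probability at least $1/(2|\mathcal P|)$.

For each $b\in[b_0,b_1]$, let $T_b$ be the smallest power of two that is at least $B^{(\theta+2-p)b+c_1+1}$. These horizons are distinct. At horizon $T=T_b$, we use $\lceil\ln^2B\rceil$ separate runs of every plan in $\mathcal P$ with last index $b$. Given $f$, these $O(\ln^2B)$ runs are independent.

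Suppose that $f$ is good and $b=b(f)$. Then some run is successful, except with conditional probability smaller than every power of $B$. We call such probabilities negligible. The runs are combined as follows.

*Simple regret.* Halt each run after at most $B^{\theta b+c_1}$ queries. Query each returned point $B^{2b}$ times, and select the point with the largest average. Since $\theta>2$, this uses at most $T$ queries. Except with negligible probability, all averages have error at most $B^{1-b}$, and so $r_T\le2B^{2-b}$.

*Cumulative regret.* We use an elimination rule of the kind found in bandit model selection [13]. Extend each run by repeatedly querying its returned point. A successful run has regret at most $\rho=2TB^{2-b}$ over its first $T$ queries.

Proceed in rounds, making one query for each live run. After each round, drop any run whose sum of observations trails the largest live sum by more than $3\rho$. Since $T\ge B^{2b}$, we have $\rho\ge B^2\sqrt T$. Hence, except with negligible probability, every partial noise sum of every run is at most $\rho$ in absolute value.

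In that case a successful run is never dropped, and any run that survives a round has regret at most $6\rho$ so far. The last query of a run adds at most $2\ln B$. Therefore $R_T=O(\rho\ln^2B)$.

In both cases, for large $B$ and good $f$, the horizon $T=T_{b(f)}$ satisfies
$$\mathbb E[R_T^{(p)}\mid f]\le TB^{3-b(f)}\le T^{g_p(\Psi_p(\alpha))+\eta},$$
where the last step uses (7).

Now apply this construction with $\eta=2^{-i}$ for $i=1,2,\dots$. Each time, choose $B$ so large that $f$ is good with probability at least $1-2^{-i}$ and the new horizons exceed all earlier ones. Define the algorithm arbitrarily at the other horizons. The Borel–Cantelli lemma completes the proof. ∎

## IV. Lower Bounds

**Theorem 2.** *Let $u\in(0,1)$ and $\alpha_p=p+D(1-u)$. There is a prior in $\mathcal G_H$ with the following properties for both $p\in\{1,2\}$.*

*(i) There is a constant $c$ such that, for every algorithm and every large integer $T$,*
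$$\mathbb P\Big[R_T^{(p)}\ge T^{g_p(u\alpha_p)}(\ln T)^{-c}\Big]\ge1-O\big((\ln T)^{-2}\big).$$

*(ii) Every algorithm has $\underline\gamma_p\ge g_p(u\alpha_p)$ and $\overline\gamma_p\ge g_p(\alpha_p)$ a.s.*

*(iii) Some algorithm has $\overline\gamma_p\le g_p(\alpha_p)$ a.s.*

Suppose that $\Psi_p(\alpha)>p$. A maximizer $u$ in (2) then lies in $(0,1)$. It satisfies $\alpha_p\le\alpha$, since otherwise increasing $u$ would increase the product. The corresponding prior therefore meets the hypothesis of Theorem 1 and attains its bound.

For $H=1/2$ and $u=3/4$, the optimal lower and upper exponents of cumulative regret are $9/17$ and $3/5$.

Expected regret can be larger, because different rare paths can be hard at different horizons.

**Theorem 3.** *There is a prior in $\mathcal G_H$ for which every algorithm satisfies, for both $p\in\{1,2\}$,*
$$\mathbb E[R_T^{(p)}]=\Omega\Big(T^{\frac{D+1}{D+2}}(\ln T)^{-5}\Big).$$

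This exponent is optimal by the usual discretization argument [8], which runs a minimax finite-armed algorithm [14, Ch. 9] on a uniform grid of about $T^{D/(D+2)}$ points.

### A. Construction of the Priors

Let $\psi$ vanish outside $(0,1)$, equal $1$ on $[\frac18,\frac38]$, equal $-1$ on $[\frac58,\frac78]$, and interpolate linearly elsewhere. A *cell* is an open interval $I$, and $\psi_I$ denotes $\psi$ rescaled to $I$. The two intervals on which $\psi_I=\pm1$ are the *cores* of $I$.

For $k\ge1$, let $\mathcal I_k$ be a family of disjoint cells in $[0,1]$ of length $\ell_k$, where $\ell_{k+1}\le\ell_k/2$. With $\epsilon_k=\ell_k^H$ and independent standard normal variables $\xi_I$, consider
$$\sum_{k\ge1}\epsilon_k\sum_{I\in\mathcal I_k}\xi_I\psi_I.\tag{8}$$

The expected supremum norm of level $k$ is at most $\epsilon_k\sqrt{2\ln(2/\ell_k)}$, so the series converges uniformly a.s. Level $k$ contributes at most
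$$2\ell_k^{2H}\min\{2,\ 8|x-y|/\ell_k\}^2$$
to the variance of an increment. Summing separately over $\ell_k\le|x-y|$ and $\ell_k>|x-y|$ gives $O(|x-y|^{2H})$, since $0<H<1$. Thus (8) satisfies (1) up to an immaterial constant.

**The nested prior (Theorem 2).** Let $L_k=\lceil L_0u^{-k}\rceil$ and $\ell_k=2^{-L_k}$. Choose the integer $L_0$ so large that $L_{k+1}\ge L_k+4$ for all $k\ge0$.

Obtain $\mathcal I_1$ by splitting $[0,1]$ into cells of length $\ell_1$. Obtain $\mathcal I_k$ by splitting each core at level $k-1$ into $N_k=\ell_{k-1}/(4\ell_k)$ cells. Let $f$ be the sum (8). Then
$$\epsilon_{k-1}\asymp\epsilon_k^u,\qquad N_k\asymp\epsilon_k^{-D(1-u)}.\tag{9}$$

**The side-by-side prior (Theorem 3).** Let $E_k=[\frac1{2k},\frac1{2k-1}]$, and obtain $\mathcal I_k$ by splitting $E_k$ into $N_k=4^k$ cells. Let $\zeta,\zeta'$ be further independent standard normal variables.

Define $F$ to equal $F_k=\zeta/k-\zeta'/(2k^2)$ on $E_k$, to be linear between consecutive intervals, and to vanish at $0$. The coefficients of $\zeta$ and $\zeta'$ in $F$ are Lipschitz functions. Hence the sum $f$ of $F$ and (8) also satisfies (1) up to a constant.

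### B. Auxiliary Lemmas

Lemmas 5, 6 and 8 are proved in Section VI. In the first two, $\xi_1,\dots,\xi_N$ are independent standard normal variables and $N\ge3$.

**Lemma 5.** *For any constants $v_1,\dots,v_N$, the two largest of the numbers $v_i+|\xi_i|$ differ by at most $\delta$ with probability at most $\delta\sqrt{2\ln(2N)}+\delta^2/2$.*

**Lemma 6.** *Let $f=f^\circ+\epsilon\sum_{i=1}^N\xi_i\psi_{I_i}$, where $f^\circ$ is fixed and the cells $I_i$ are disjoint. Let $i^*$ maximize $|\xi_i|$. Any point $\hat x$ chosen after at most $n$ queries satisfies*
$$\mathbb P[\hat x\in I_{i^*}]=O\Big((\ln N)^{3/2}\Big(\frac1N+\frac\epsilon\sigma\sqrt{\frac nN}\Big)\Big),$$
*with an absolute implied constant.*

For the nested prior, let $f_k$ be the sum of the first $k$ levels, with $f_0=0$. The function $f_{k-1}$ is constant on each $I\in\mathcal I_k$. The *height* of $I$ is
$$\max_If_k=f_{k-1}|_I+\epsilon_k|\xi_I|.$$
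Let $I_k^*$ be the highest cell at level $k$, let $v_k$ be its height, and let $d_k$ be its lead over the second-highest cell. Let $J_k$ be the core of $I_k^*$ on which $f_k=v_k$.

**Definition 2.** Let $\mathcal T_k$ be the event that $d_j\ge\epsilon_jL_j^{-3}$ and $\max_{I\in\mathcal I_j}|\xi_I|\le L_j$ for all $j\ge k$.

**Lemma 7.** *We have $\mathbb P[\mathcal T_k]=1-O(L_k^{-2})$. For large $k$, the following hold on $\mathcal T_k$.*

*(a) Every value of $f$ on $J_k$ exceeds by at least $\epsilon_kL_k^{-3}/2$ every value outside $I_k^*$ and every value on the other core of $I_k^*$.*

*(b) We have $I_{k+1}^*\subseteq J_k$, and $\Delta\le4\epsilon_{k+1}L_{k+1}$ on $J_k$.*

*Proof.* Level $j$ has at most $2^{L_j}$ cells. Apply Lemma 5 conditionally on the earlier levels, together with the Gaussian tail bound. The two conditions at level $j$ fail with probability $O(L_j^{-5/2})$, and summing over $j\ge k$ proves the first claim.

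We next show by induction that $\max f_k=v_k$, and that
$$f_k\le v_k-d_k\quad\text{outside }I_k^*\text{ and on its other core}.\tag{10}$$
At least two level-$k$ cells lie where $f_{k-1}$ is maximal. This is clear for $k=1$, and otherwise follows from $\max f_{k-1}=v_{k-1}$. Hence $v_k-d_k\ge\max f_{k-1}$. Outside all level-$k$ cells, and on the other core of $I_k^*$, we have $f_k\le f_{k-1}$. On the remaining cells, (10) holds by the definition of $d_k$. This completes the induction.

For large $k$, on $\mathcal T_k$ we have
$$\sum_{j>k}\|f_j-f_{j-1}\|_\infty\le2\epsilon_{k+1}L_{k+1}\le d_k/4.$$
Together with (10), this gives (a) and the bound on $\Delta$. It also shows that level-$(k+1)$ cells outside $J_k$ have height below $v_k$. Those inside $J_k$ have height at least $v_k$, which proves (b). ∎

**Lemma 8.** *BM has exponent $1/2$ for both criteria.*

### C. Completion of the Proof of Theorem 2

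**Part (i).** Put $t_k=\lfloor N_k\epsilon_k^{-2}L_k^{-7}\rfloor$. By (9), $t_k\asymp\epsilon_k^{-\alpha_2}L_k^{-7}$.

Condition on the levels below $k$, which determine $J_{k-1}$. Condition also on all remaining coefficients except those of the $N_k$ level-$k$ cells in $J_{k-1}$. Among these cells, let $I'$ have the largest $|\xi_I|$.

By Lemma 6, any point chosen after at most $t_k$ queries lies in $I'$ with probability $O(L_k^{-2})$. By Markov's inequality, at least half of the first $\min\{T,t_k\}$ queries miss $I'$, except with probability $O(L_k^{-2})$.

On $\mathcal T_{k-1}\subseteq\mathcal T_k$, Lemma 7 gives $I'=I_k^*$ and $\Delta\ge\epsilon_kL_k^{-3}/2$ outside $I'$. Thus, with probability $1-O(L_k^{-2})$,
$$R_T\ge\frac{\min\{T,t_k\}\,\epsilon_k}{4L_k^3},\qquad\text{and}\qquad r_T\ge\frac{\epsilon_k}{2L_k^3}\ \text{ if }T\le t_k.\tag{11}$$

Write $\theta=u\alpha_p$, and choose $k$ as follows.

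- For $p=1$, take $k$ with $\epsilon_{k+1}<T^{-1/(1+\theta)}\le\epsilon_k$. Then $T\epsilon_k\ge T^{g_1(\theta)}$. By (9), also $t_k\epsilon_k\asymp\epsilon_{k+1}^{-\theta}L_k^{-7}\ge T^{g_1(\theta)}L_k^{-7}$.
- For $p=2$, take the least $k$ with $t_k\ge T$. Then $T>t_{k-1}\asymp\epsilon_k^{-\theta}L_k^{-7}$, so $\epsilon_k=\Omega((TL_k^7)^{-1/\theta})$.

In both cases $L_k\asymp\ln T$, and (11) proves (i).

**Part (ii).** By Markov's inequality, the bound in (i) holds with conditional probability at least $1/2$ given $f$, except on a set of paths of probability $O((\ln T)^{-2})$. These probabilities are summable over the powers of two. The Borel–Cantelli lemma gives the bound on $\underline\gamma_p$.

For $\overline\gamma_p$, apply the same argument to (11), with $T$ the largest power of two not exceeding $t_k$. At these horizons $\epsilon_k=T^{-1/\alpha_2+o(1)}$, and
$$1-1/\alpha_2=g_1(\alpha_1)=g_2(\alpha_2).$$

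**Part (iii).** Let $k_0$ be the first level with $L_{k_0}\ge\sqrt{\ln T}$. For $k=k_0,k_0+1,\dots$, query the midpoint of each candidate core at level $k$ exactly $\lceil\epsilon_k^{-2}\ln^8T\rceil$ times, and select the core with the largest average. At level $k_0$ all cores are candidates. At later levels, the candidates are the $2N_k$ cores inside the previous selection. When the horizon is reached, return the last selected midpoint.

Almost every $f$ lies in $\mathcal T_{k_0}$ for all large $T$. Fix such an $f$. Level $k_0$ takes $T^{o(1)}$ queries. There are $O(\ln\ln T)$ further levels, and each level that is started has $L_k=O(\ln T)$.

The averages at level $k$ have standard deviation at most $\sigma\epsilon_k/\ln^4T$. By Lemma 7(a), every completed level therefore selects $J_k$, except with probability $e^{-\Omega(\ln^2T)}$. In that case, Lemma 7(b) bounds the regret at each level $k>k_0$ by
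$$\min\{T,\epsilon_k^{-\alpha_2}\}\,\epsilon_k\,T^{o(1)}\le T^{1-1/\alpha_2+o(1)}.$$
If $k$ is the first level that is not completed, then $\epsilon_k^{-\alpha_2}\ge T^{1-o(1)}$. The returned point lies in $J_{k-1}$, so its gap is at most $T^{-1/\alpha_2+o(1)}$. ∎

### D. Completion of the Proof of Theorem 3

Use the side-by-side prior. Since $\epsilon_i$ decays exponentially, we can fix $\kappa$ so large that the event
$$\mathcal F=\Big\{\epsilon_i\max_{I\in\mathcal I_i}|\xi_I|\le\frac{\kappa}{16i^4}\ \text{ for all }i\Big\}$$
has probability at least $3/4$. Put $z=\zeta/\zeta'$ and
$$\mathcal E_k=\Big\{\kappa\le\zeta'\le2\kappa,\ \ \Big|z-\frac1k\Big|\le\frac1{8k^2}\Big\}.$$
This event is independent of the $\xi_I$ and has probability $\Omega(k^{-2})$.

For $i\ne k$, the distance $w=|1/i-1/k|$ is at least $\max\{1/(2i^2),1/(2k^2)\}$. On $\mathcal E_k$ we therefore have $|z-1/k|\le w/4$, and
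$$F_k-F_i=\frac{\zeta'}2\Big[\Big(z-\frac1i\Big)^2-\Big(z-\frac1k\Big)^2\Big]\ge\frac{\kappa w^2}4\ge\frac\kappa{16i^4}.$$
Hence, on $\mathcal E_k\cap\mathcal F$, we have $f\le F_k$ outside the cells of $\mathcal I_k$.

Choose the least $k$ with $N_k\epsilon_k^{-2}k^{-4}\ge T$. Since $N_k\asymp k^{-2}\epsilon_k^{-D}$, this gives $k\asymp\ln T$ and $\epsilon_k\asymp(Tk^6)^{-1/(D+2)}$. Let $I'\in\mathcal I_k$ have the largest $|\xi_I|$, and let $\hat x$ be any one of $x_1,\dots,x_T,x^{(T)}$.

Condition on $\mathcal E_k$. By Lemma 5, $|\xi_{I'}|$ leads by at least $1/k$ with probability $1-o(1)$. By Lemma 6, applied given all variables outside level $k$, we have $\hat x\notin I'$ with probability $1-o(1)$. If both events and $\mathcal F$ occur, then $\Delta(\hat x)\ge\epsilon_k/k$. For large $T$, it follows that
$$\mathbb E[\Delta(\hat x)]\ge\frac{\epsilon_k}{2k}\,\mathbb P[\mathcal E_k]=\Omega\big(T^{-1/(D+2)}(\ln T)^{-5}\big).$$
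This proves the claim for both criteria. ∎

## V. Conclusion

Brownian-type continuity permits expected regret $T^{3/4}$ and sustained pathwise regret $T^{9/17}$, and both exponents are sharp. What does extend from BM to every Hölder Gaussian prior is that $\sqrt T$ is the largest possible power law on typical paths.

Two limitations suggest further work. Our hard priors are not stationary, and we have not determined the extremal exponents among stationary priors. Also, the algorithm of Theorem 1 serves to identify an exponent. Its guarantee holds along a sparse, path-dependent sequence of horizons, and we do not know whether a standard method such as Thompson sampling attains the same exponent.

## VI. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 2 (Probability of Event $\mathcal M$)

The numbers of plans and stages do not depend on $B$, so it suffices to treat one fixed plan and one stage. Given the history of that run at any step, $f$ is Gaussian.

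**Event $\mathcal M_1$.** Clearly $\mathbb P[\max|f|>\ln B]\to0$. By (1), all increments between adjacent multiples of $2^{-j}$ are at most $j2^{-jH}$ in absolute value, except with probability $2^{j+1}e^{-j^2/2}$. With probability $1-o(1)$, this holds for every $j$ with $2^{-j}\le h_0$. Summing along the dyadic approximations of $x$ gives
$$|f(x)-f(\pi_k(x))|=O(B^{-k-3}\ln B),$$
which is at most $B^{-k-2}$ for large $B$.

**Event $\mathcal M_2$.** Since $B^{\bar n}\ge B|G_k|$, the first $B^{\bar n}$ draws cover $A_k$ except with probability $|G_k|e^{-B}$. A measured point has posterior standard deviation at most $B^{-k-3}$, so coverage implies $\lambda_k\le\bar n$.

The bound on $|U_k|$ is trivial if $n_k=0$. Otherwise, condition on the history before stage $k$ and apply Lemma 1 with
$$A=A_k,\quad N=B^{n_k-1},\quad s_0=B^{-k},\quad\epsilon=B^{-k-1},\quad\tau\le B^{-k-3},\quad\Lambda=\ln B.$$
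The set $U$ in that lemma depends only on $f$ and the draws. The lemma therefore applies whether or not the measurements are actually made. The minimality in the definition of $\lambda_k$ gives $U_k\subseteq U$. By Markov's inequality, the bound fails with probability $O(1/B)$.

**Event $\mathcal M_3$.** Given the history, a union bound over $G_k$ gives failure probability at most $2|G_k|e^{-(\ln B)^2/2}=o(1)$.

**Event $\mathcal M_4$.** Since $\beta>\alpha$, with probability $1-o(1)$ the auxiliary algorithm satisfies $\mathbb E[R_T^{(p)}\mid f]\le T^{g_p(\beta)}$ at all powers of two $T\ge B$. For such $f$, the call has conditional expected cost at most $2B^{\beta(k+3)}$, and $\mathbb E[\Delta(\hat x_k)\mid f]\le B^{-k-3}$. Markov's inequality gives the first two requirements.

For the third, we use Nazarov's inequality [15]. It states that if $Y_1,\dots,Y_n$ are jointly Gaussian, with arbitrary means and standard deviations at least $s$, then $\max_iY_i$ lies in any given interval of length $\delta$ with probability at most $\delta(\sqrt{2\ln n}+2)/s$.

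Let $y$ be the measured value at $\hat x_k$, and let $V=\{x\in G_k:s_k(x)>B^{-k}\}$. Except with probability $o(1)$, we have $|y-\max f|\le2B^{-k-2}$ and $\mathcal M_1$ holds. If in addition $\pi_k(x^*)\in V$, then
$$\Big|\max_Vf-y\Big|\le3B^{-k-2}.$$
Both $V$ and $y$ are determined by the history. Nazarov's inequality, applied to the posterior, bounds the probability of this last event by $6B^{-2}(\sqrt{2\ln|G_k|}+2)=o(1)$. ∎

### B. Proof of Lemma 4 (Existence of a Cheap Prefix)

Suppose that no $b_1$ works. By a diagonal compactness argument, there is an infinite nondecreasing sequence with $0\le m_k\le D(k+3)+1$ and the following property: for each $b\ge b_0$, some $k=k(b)\le b$ satisfies
$$m_{k+5}-m_k+pk\ge\theta b\qquad\text{and}\qquad\beta k\ge\theta b.\tag{12}$$

Let $\omega=\liminf_km_k/k\in[0,D]$. Take $b\to\infty$ along a subsequence on which $m_{b+5}/b\to\omega$ and $k(b)/b\to u\in[0,1]$. Uniformly over $k\le b$, we have $m_k\ge\omega k-o(b)$. Thus (12) gives
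$$m_{k+5}\ge\theta b+(\omega-p)k-o(b).$$
The left side is at most $m_{b+5}$, and also at most $Dk+O(1)$. Dividing by $b$, we obtain
$$\theta-pu\le\omega(1-u)\qquad\text{and}\qquad\theta-pu\le(D-\omega)u.$$
Multiplying these inequalities by $u$ and $1-u$, respectively, and adding gives
$$\theta\le u\big(p+D(1-u)\big).$$
If $\beta<\infty$, then (12) also gives $\theta\le u\beta$. Hence $\theta\le\Psi_p(\beta)$, a contradiction. ∎

### C. Proof of Lemma 5 (Lead of the Highest Cell)

Let $i^*$ maximize $v_i+|\xi_i|$, and put $P_i(z)=\mathbb P[\max_{j\ne i}(v_j+|\xi_j|)<v_i+z]$. The lead exceeds $\delta$ with probability
$$\sum_i\int_0^\infty2\varphi(z)P_i(z-\delta)\,dz\ \ge\ \sum_i\int_0^\infty2\varphi(z+\delta)P_i(z)\,dz=\mathbb E\,e^{-\delta|\xi_{i^*}|-\delta^2/2}.$$
The claim follows from $e^{-x}\ge1-x$ and $\mathbb E\max_i|\xi_i|\le\sqrt{2\ln(2N)}$. ∎

### D. Proof of Lemma 6 (Identifying the Highest Cell)

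Put $q=(\ln N)/N$, and choose $z$ with $\mathbb P[|\xi_1|>z]=q$. Then $z\le\sqrt{2\ln N}$ and $\mathbb P[|\xi_{i^*}|\le z]\le1/N$.

Let $\nu_i$ count the queries in $I_i$. Let $\xi^{(i)}$ be the vector $\xi$ with coordinate $i$ replaced by an independent standard normal variable $\xi'$. Write $\mathbb P_\xi$ for the law of the interaction at fixed coefficients. The chain rule for relative entropy and Pinsker's inequality give
$$\mathbb P_{\xi^{(i)}}[\hat x\in I_i]\le\mathbb P_\xi[\hat x\in I_i]+\frac\epsilon{2\sigma}|\xi_i-\xi'|\sqrt{\mathbb E_\xi\nu_i}.$$

Multiply by $\mathbf 1\{|\xi'|>z\}$ and take expectations. Applying Cauchy–Schwarz given $\xi'$, we obtain
$$\mathbb P[\hat x\in I_i,\ |\xi_i|>z]\le q\,\mathbb P[\hat x\in I_i]+\frac\epsilon{2\sigma}\sqrt{\mathbb E\nu_i}\ \mathbb E\big[(1+|\xi'|)\mathbf 1\{|\xi'|>z\}\big].$$
The last expectation equals $q+2\varphi(z)$, which is at most $q(2+z)$ by (3). Since $\sum_i\sqrt{\mathbb E\nu_i}\le\sqrt{Nn}$, summing over $i$ yields
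$$\mathbb P[\hat x\in I_{i^*}]\le\frac1N+q+\frac\epsilon{2\sigma}\,q(2+z)\sqrt{Nn}.\qquad∎$$

### E. Proof of Lemma 8 (Exponent of Brownian Motion)

By [1, Thm. 1], some algorithm has $\mathbb E[R_T^{(p)}]=O(\sqrt T\ln T)$ for both $p$. Markov's inequality and the Borel–Cantelli lemma give $\overline\gamma_p\le1/2$ a.s.

For the converse, fix $\eta>0$. Let $\hat x$ be a uniformly chosen query if $p=1$, and the returned point if $p=2$. Let $\tilde f$ interpolate $f$ linearly on a grid of mesh $h=1/\lceil T^{1+\eta}\rceil$.

Except with probability $e^{-\Omega(\ln^2T)}$, the oscillation of $f$ on every grid interval is at most $\sqrt h\ln T$. For such paths, Pinsker's inequality shows that observing $\tilde f$ instead of $f$ changes the law of $\hat x$ by $O(T^{-\eta/2}\ln T)$ in total variation.

Suppose therefore that the algorithm observes $\tilde f$. Condition on the grid values, on $\hat x$, and on $f(\hat x)$. Between $\hat x$ and the farther endpoint of its grid interval, $f$ is a Brownian bridge of length $\ell\ge h/2$, with some total increment $v$.

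By the reflection principle, this bridge rises at most $\delta$ above $f(\hat x)$ with probability
$$1-e^{-2\delta\max(\delta-v,\,0)/\ell}\le\frac{4\delta(\delta+|v|)}h.$$
Take $\delta=T^{-1/2-\eta}$. Since $|v|\le\sqrt h\ln T$ outside the exceptional event above, the original problem satisfies
$$\mathbb P\big[\Delta(\hat x)\le T^{-1/2-\eta}\big]=O(T^{-\eta/2}\ln T).$$
As in the proof of Theorem 2(ii), this gives $\underline\gamma_p\ge1/2-\eta$ a.s. Letting $\eta\downarrow0$ completes the proof. ∎
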